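# Real-Time Slot Exchange and the Price of Late Cancellations in Ground Delay Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vossen and Ball measure the fairness of a slot exchange by how far flights land behind their goal slots. We ask how much fairness is lost when slots must be committed before all cancellations are known. We use their single-airport model with its default goals, in which each airline orders its flights by earliest arrival time and no flight may be moved later. Their adjusted Greedy procedure, although not optimal as claimed, is within a factor $1/(2^{1/p}-1)$ of optimal for the $p$-norm of goal shortfalls, for all finite $p\ge1$ at once. No procedure that commits slots chronologically has a better guarantee, even with randomization and any fixed amount of notice of cancellations. For the maximum shortfall with $k$ cancellations the factor is $\lfloor\log_2k\rfloor+1$, which is best possible up to an additive 2. If all cancellations are known at the outset, the maximum shortfall can be minimized exactly without advance knowledge of earliest arrival times.

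**Keywords:** ground delay programs; collaborative decision making; equity; competitive analysis

## 1. INTRODUCTION

When weather reduces the capacity of a U.S. airport, the Federal Aviation Administration (FAA) may hold inbound flights at their origins under a Ground Delay Program (GDP). The remaining arrival slots are first divided among the airlines by *Ration-By-Schedule* (RBS). As airlines cancel flights, the *Compression* procedure moves other flights into the vacated slots and tries to compensate the airlines that released them.

Vossen and Ball [13] gave this compensation a precise standard. Each flight receives a *goal*, namely the slot it would occupy if its airline could use all of its earliest slots. A fair exchange keeps the deviations from these goals small, especially the largest ones. For the case in which no flight may be moved later, they proposed an *adjusted Greedy* procedure and found that it closely tracks Compression on historical data. Related standards have been used to correct exemption bias [15]. Later work has concentrated on richer trades [4, 14], on markets [5, 10], and on incentives and property rights [3, 11, 12]. In particular, Schummer and Abizada [11] study whether an airline gains by postponing a cancellation.

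Even without strategic behavior, cancellations become known gradually, and the FAA's slot credit substitution process handles them as they arrive (see [13, Section 4.2]). This poses a difficulty specific to goals. A cancellation frees capacity, but it also advances the goals of the airline's later flights. It can therefore make an earlier decision unfair in hindsight. We know of no analysis of how large this effect must be.

The purpose of this paper is to determine it. We compare procedures that commit slots in chronological order with the best schedule in hindsight, using the default goals of [13] and the $p$-norm of the amounts by which flights miss them. Our main result is that for $1\le p<\infty$ the best attainable worst-case ratio is exactly

$$c_p=\frac{1}{2^{1/p}-1},$$

and that the adjusted Greedy procedure attains it for all $p$ simultaneously. Thus $c_1=1$, $c_2=1+\sqrt2$, and $c_p$ grows like $p/\ln2$. Neither randomization nor a fixed notice period lowers the ratio. Theorem 3.5 of [13] asserts that the procedure is optimal in hindsight. That assertion fails, and our result identifies a sense in which the procedure is optimal after all. For the maximum shortfall we determine the best ratio to within an additive 2, and we show that the loss disappears when cancellations are known at the outset.

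The closest mathematical precedents are in online load balancing. Azar, Naor, and Rom [2] obtain a logarithmic ratio for greedy assignment by a halving argument. Caragiannis [6], sharpening Awerbuch et al. [1], shows that the same constant $c_p$ is the best deterministic ratio for the $p$-norm of loads on unrelated machines. There the greedy rule depends on $p$, and randomization can help. Our proofs do not use these results, although our upper bounds also rest on halving.

Section 2 describes the model and the procedures. Section 3 proves the guarantees for the adjusted Greedy procedure. Section 4 gives the lower bounds and treats cancellations that are known in advance.

## 2. SLOT EXCHANGE PROCEDURES

We identify each slot with its time. An instance consists of:

- $S$, a finite set of distinct slot times, not necessarily equally spaced;
- $F$, a set of flights, one per slot, each belonging to an airline;
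- $l_f$, the current slot of flight $f$, which its airline is said to own;
- $e_f\le l_f$, the earliest arrival time of $f$;
- $C\subseteq F$, the canceled flights, with $k=|C|$.

As in the experiments of [13], we assume that each airline's flights occupy its slots in nondecreasing order of $e_f$. A slot that is open for another reason can be represented by a canceled placeholder flight. Flights outside $C$ are *active*, and all sums and counts below range over active flights.

We use the default goals of [13]. The goal $g_f$ of an airline's $i$th active flight is the $i$th slot that the airline owns. Goals are therefore distinct, $g_f\le l_f$, and

$$l_h=g_f\quad\Longrightarrow\quad e_h\le e_f. \tag{1}$$

Indeed, such a flight $h$ belongs to the airline of $f$ and does not come after $f$.

A *schedule* $z$ gives the active flights distinct slots with $e_f\le z_f\le l_f$. The *deviation* of $f$ is $z_f-g_f$, and its *shortfall* is $(z_f-g_f)^+$, where $s^+=\max\{s,0\}$. For $1\le p\le\infty$, let $\Phi_p(z)$ be the $p$-norm of the vector of shortfalls, and let $\mathrm{OPT}_p$ be its minimum over all schedules. Larger values of $p$ put more weight on the worst-treated flights.

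### 2.1. Real-Time Procedures

A *real-time procedure with notice* $\Lambda\ge0$ knows all the data except $C$. It considers the slots in chronological order and irrevocably fills each one or leaves it empty. When it considers slot $t$, it knows the cancellation status of exactly those flights with $e_f\le t+\Lambda$. It may randomize, but it must always produce a schedule $z$. It is *$c$-competitive* for $\Phi_p$ if $\mathbb E\,\Phi_p(z)\le c\,\mathrm{OPT}_p$ on every instance. The instance is fixed before any random choices are made.

### 2.2. The Adjusted Greedy Procedure

An active flight is *waiting* at slot $t$ if $e_f\le t$ and it has not received an earlier slot. Figure 1 restates the procedure of [13, Fig. 8]. Throughout, $x$ denotes its output.

---

For each slot $t$, in chronological order:

**Step 1.** If a waiting flight has $l_f=t$, give it slot $t$ and call the slot *claimed*.

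**Step 2.** Otherwise call the slot *free*, and give it to the waiting flight with the earliest goal, if any flight is waiting.

---

**Figure 1.** The adjusted Greedy procedure.

Step 1 ensures that $x$ is a schedule. The goal of a waiting flight depends only on the status of the preceding flights of its airline, whose earliest times have also been reached. Hence this is a real-time procedure with notice 0.

LEMMA 2.1: For every active flight $f$:

(a) a free slot $t$ with $e_f\le t<x_f$ goes to a flight whose goal is earlier than $g_f$;

(b) if $x_f<g_f$, then slot $g_f$ is free.

PROOF: Part (a) restates Step 2. For (b), suppose that $g_f$ is claimed by $h$, so that $x_h=l_h=g_f>x_f$. Then $h\ne f$, so $g_h<g_f$. By (1), $e_h\le e_f\le x_f$. Slot $x_f$ is free because $x_f<l_f$. Applying (a) to $h$ shows that this slot cannot go to $f$, a contradiction. □

The procedure need not be optimal in hindsight. Consider the instance in Table 1, where $T\ge1$.

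| Current slot | $0$ | $T$ | $T+1$ | $T+2$ | $T+3$ | $T+4$ |
|---|---|---|---|---|---|---|
| Airline | a | b | c | d | b | a |
| Earliest time | canceled | canceled | canceled | $T+1$ | $T+1$ | $T+2$ |
| Goal | | | | $T+2$ | $T$ | $0$ |

**Table 1.** An instance with three active flights.

Greedy fills slots $T+1,T+2,T+3$ in the order b, d, a, with deviations $1,0,T+3$. The order d, a, b has deviations $-1,T+2,3$, and hence a smaller maximum. The objective in [13, Theorem 3.5] is

$$\sum_f(z_f-g_f+K)^{1+\epsilon}, \tag{2}$$

where $\epsilon>0$ and $-K$ is the least possible deviation. Here $K=1$. The first order costs $(T+4)^{1+\epsilon}-(T+3)^{1+\epsilon}$ more than the second, up to a term independent of $T$. For large $T$, Greedy therefore does not minimize (2). The last interchange in the proof in [13] can postpone a flight with an earlier goal, and this raises the cost.

## 3. GUARANTEES FOR GREEDY SLOT EXCHANGE

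In Table 1, a flight with an early goal waits while a claimed slot goes by. A long run of claimed slots could conceivably make such losses arbitrarily large. What limits them is Lemma 2.1(b): a flight that lands early leaves its goal slot available to flights that are behind.

### 3.1. Backlog Inequalities

For a schedule $z$ and real numbers $\gamma,u$, define the *backlog*

$$N_z(\gamma,u)=|\{f:g_f\le\gamma,\ z_f>u\}|.$$

In this section $y$ denotes an arbitrary schedule.

LEMMA 3.1: If $\gamma\ge u$, then $N_x(\gamma,u)\le N_y(\gamma,u)$.

PROOF: Let $\tau$ be the last slot at or before $u$ that $x$ leaves empty or gives to a flight with goal after $\gamma$. Put $\tau=-\infty$ if there is none. If the slot exists, it is free, since a flight claiming it would have goal at most $\tau\le\gamma$.

Let $X=\{f:g_f\le\gamma,\ x_f>\tau\}$. By Lemma 2.1(a), every $f\in X$ has $e_f>\tau$, so $y$ also places all of $X$ after $\tau$. Since $x$ fills every slot in $(\tau,u]$ with a member of $X$, schedule $y$ leaves at least as many members of $X$ after $u$ as $x$ does. Every flight counted by $N_x(\gamma,u)$ lies in $X$, and the result follows. □

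The next lemma says that the backlog of Greedy halves over any interval, apart from terms that can be charged to $y$.

LEMMA 3.2: Let $\gamma\le v\le u$, and put

$$Q=\{f:g_f\le v,\ e_f\le u<y_f\},\qquad L=\{f:g_f\le\gamma,\ e_f>v\}.$$

Then

$$2N_x(\gamma,u)\le N_x(\gamma,v)+|Q|+|L|. \tag{3}$$

PROOF: Let $M=\{f:g_f\le\gamma,\ v<x_f\le u\}$. Since $|M|=N_x(\gamma,v)-N_x(\gamma,u)$, we must show that $N_x(\gamma,u)\le|M|+|Q|+|L|$. This is immediate if every flight counted by $N_x(\gamma,u)$ lies in $L$. Otherwise there is a flight $f^*$ with

$$g_{f^*}\le\gamma,\qquad e_{f^*}\le v,\qquad x_{f^*}>u.$$

Define

$$P=\{f:g_f\le\gamma,\ e_f\le u<x_f\},\qquad W=\{f:v<g_f\le u,\ x_f\le u<y_f\}.$$

Clearly $N_x(\gamma,u)\le|P|+|L|$. The following two statements complete the proof.

- *We have $|P|\le|Q|+|W|$.*

  For $z=x,y$, let $J_z=\{f:g_f\le u,\ e_f\le u<z_f\}$. Flights with $g_f\le u<e_f$ are counted in both $N_x(u,u)$ and $N_y(u,u)$, so Lemma 3.1 gives $|J_x|\le|J_y|$. Let $J'$ consist of the members of $J_x$ with goal after $v$. Then $P$ and $J'$ are disjoint subsets of $J_x$, while $J_y\subseteq Q\cup W\cup J'$. Hence $|P|+|J'|\le|Q|+|W|+|J'|$.

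- *We have $|W|\le|M|$.*

  Let $f\in W$. Slot $x_f$ is free because $x_f<y_f\le l_f$. Flight $f^*$ has an earlier goal than $f$ and lands later, so Lemma 2.1(a) forces $x_f<e_{f^*}$. Thus $x_f<v<g_f$, and slot $g_f$ is free by Lemma 2.1(b). This slot lies in $(v,u]$, where $f^*$ is waiting, so it goes to a member of $M$. Distinct members of $W$ have distinct goals, and the statement follows. □

### 3.2. Competitive Ratios

We now integrate these inequalities over $\gamma$. Allowing a common shift $K$ lets us treat the shortfall norms and objective (2) together.

THEOREM 3.3: For every $1\le p<\infty$, every $K\ge0$, and every schedule $y$,

$$\big\|(x-g+K)^+\big\|_p\le c_p\,\big\|(y-g+K)^+\big\|_p.$$

In particular, the adjusted Greedy procedure is $c_p$-competitive for $\Phi_p$.

PROOF: For real $s$, define the nonincreasing function

$$E_z(s)=\sum_f(z_f-g_f-s)^+=\int_{-\infty}^{\infty}N_z(\gamma,\gamma+s)\,d\gamma.$$

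Lemma 3.1 gives

$$E_x(s)\le E_y(s)\qquad\text{for }s\le0, \tag{4}$$

which settles $p=1$.

Let $a\ge d\ge0$, and integrate (3) over $\gamma$ with $v=\gamma+a$ and $u=v+d$. Flight $f$ belongs to $Q$ for a set of values of $\gamma$ of length $(y_f-\max\{e_f,g_f+d\})^+$. It belongs to $L$ for a set of length $(e_f-g_f-a)^+\le(e_f-g_f-d)^+$. Since $e_f\le y_f$, the two lengths sum to at most $(y_f-g_f-d)^+$. Therefore

$$2E_x(a+d)\le E_x(a)+E_y(d). \tag{5}$$

The same inequality holds after the shift:

$$2E_x(a+d-K)\le E_x(a-K)+E_y(d-K). \tag{6}$$

If $d\ge K$, apply (5) to $a-K$ and $d-K$ and use monotonicity. If $d<K$, then $E_x(a+d-K)$ is at most both $E_x(a-K)$ and $E_x(d-K)$, and (4) bounds the latter by $E_y(d-K)$.

Now let $p>1$, and write $\mu_z=\|(z-g+K)^+\|_p^p$. The standard identity

$$(r^+)^p=p(p-1)\int_0^\infty(r-s)^+s^{p-2}\,ds$$

shows that, for $\alpha>0$,

$$p(p-1)\int_0^\infty E_z(\alpha s-K)\,s^{p-2}\,ds=\alpha^{1-p}\mu_z. \tag{7}$$

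Put $\theta=1-2^{-1/p}$, so that $0<\theta\le1/2$. Substituting $a=(1-\theta)s$ and $d=\theta s$ in (6) and applying (7) gives

$$2\mu_x\le(1-\theta)^{1-p}\mu_x+\theta^{1-p}\mu_y.$$

Since $(1-\theta)^{1-p}=2(1-\theta)$, we obtain $\mu_x\le\mu_y/(2\theta^p)=c_p^p\,\mu_y$. □

Thus Greedy minimizes total shortfall exactly. When $K\ge0$, as is the case if some flight can reach its goal, it also approximates (2) within a factor $c_{1+\epsilon}^{1+\epsilon}$. This factor tends to 1 as $\epsilon\to0$. For the maximum shortfall, the guarantee depends on the number of cancellations.

THEOREM 3.4: If $k\ge1$, then $\Phi_\infty(x)\le(\lfloor\log_2k\rfloor+1)\,\mathrm{OPT}_\infty$.

PROOF: Let $y$ be optimal, put $D=\mathrm{OPT}_\infty$, and fix $\gamma$. For any $u$, at most $k$ flights satisfy $g_f\le u<l_f$. To see this, suppose that $m$ slots lie at or before $u$. Then at most $m$ active flights have $g_f\le u$, and at least $m-k$ of these have $l_f\le u$.

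Take $u=\gamma+D$. The flights counted by $N_y(u,u)$ have goals after $\gamma$, so they are distinct from those counted by $N_x(\gamma,u)$. Both groups satisfy $g_f\le u<l_f$. By Lemma 3.1, $N_x(\gamma,u)\le N_x(u,u)\le N_y(u,u)$. Hence $N_x(\gamma,\gamma+D)\le k/2$.

If $v\ge\gamma+D$ and $u=v+D$, the sets $Q$ and $L$ of Lemma 3.2 are empty, because $e_f\le y_f\le g_f+D$ for all $f$. By induction,

$$N_x(\gamma,\gamma+iD)\le k/2^i\qquad\text{for }i\ge1.$$

For $i=\lfloor\log_2k\rfloor+1$ the backlog is therefore zero. Taking $\gamma=g_f$ gives $x_f\le g_f+iD$. □

A uniform bound is available when earliest times agree with the current order across all airlines. This happens, for example, immediately after RBS if every flight can still meet its published arrival time.

PROPOSITION 3.5: Suppose that $e_h\le e_f$ for all active flights with $l_h<l_f$. Then $\Phi_p(x)\le2\,\mathrm{OPT}_p$ for all $1\le p\le\infty$.

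PROOF: We claim that, for $\gamma\le v\le u$,

$$N_x(\gamma,u)\le N_y(\gamma,v)+N_y(v,u).$$

In the proof of Lemma 3.2 we have $|L|\le N_y(\gamma,v)$ and $|Q|\le N_y(v,u)$. The claim thus holds unless $f^*$ exists and $W$ contains a flight $f$. In that case $x_f<v<g_f\le l_f$, and slot $x_f$ is free.

Any active flight $h$ with $x_f<l_h\le v$ has $e_h\le e_f\le x_f$ and $g_h<g_f$. By Lemma 2.1(a), it lands before $f$. All slots in $[x_f,v]$ are consequently free. Now repeat the proof of Lemma 3.1 with $v$ in place of $u$. Its hypothesis served only to show that $\tau$ is free, which here follows from $\tau\ge x_f$. We obtain $N_x(\gamma,u)\le N_x(\gamma,v)\le N_y(\gamma,v)$, as claimed.

Integrating the claim gives $E_x(2s)\le2E_y(s)$ for $s\ge0$. The result follows from (7) with $K=0$ when $1<p<\infty$, from $s=\Phi_\infty(y)$ when $p=\infty$, and from (4) when $p=1$. □

### 3.3. Implications

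Despite its empirical similarity to Greedy, Compression has no comparable guarantee. It offers an open slot to the first later flight of the owning airline that can use it, or failing that, to the first such flight of any airline. The vacated slot passes to the owner, and the step is repeated.

The following instance stretches the example in [13, Fig. 10]. There are $n\ge5$ slots $1,\dots,n$, and the flights in slots 1 and 2 are canceled. One airline owns slots 1 and $n-1$, and every other airline owns one slot. The flight in slot $n$ has earliest time 1, and all other active flights have earliest time 2. Whichever open slot Compression treats first, the flight in slot $n-1$ ends in slot $n-2$, with shortfall $n-3$. Greedy gives that flight slot 2 and has $\Phi_p(x)=1$. With only two cancellations, the ratio of Compression is thus unbounded for every $p$.

The guarantees also depend on the default goals. It is suggested in [13] that airlines might choose their own assignment of goals, but this can violate (1). Suppose that slot 1 is open and that the flights in slots 2, 3, 4 have earliest times 1, 1, 2. One airline owns slots 2 and 4 and interchanges the goals of its two flights. The flight in slot 3 has goal 3. Greedy moves this flight to slot 1, after which slot 2 is claimed and the flight with goal 2 misses it. Yet a schedule with no shortfall exists.

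## 4. LIMITS OF REAL-TIME SLOT EXCHANGE

A more careful procedure might sometimes advance a flight with a later goal, so that its slot will not be claimed afterward. We show that this cannot improve the worst case for any finite $p$. We construct two scenarios that look alike at the start. Following Greedy costs a factor approaching $c_p$ in the first, and departing from Greedy costs an unbounded factor in the second.

### 4.1. Lower Bounds

Call an instance *regular* if its slots are consecutive integers and no active flight can use an earlier open slot of its own airline. Our bounds hold on regular instances, so they do not rely on uneven capacity or on overlooked substitutions.

LEMMA 4.1: Let $1<p\le\infty$, $\Lambda\ge0$, and $n\ge2$. Let $w_1\ge\dots\ge w_n>0$ and $w_{n+1}=\dots=w_{2n}=0$, and define

$$\Delta_m=w_{\lceil m/2\rceil}-w_m\qquad(2\le m\le2n).$$

If a real-time procedure with notice $\Lambda$ is $c$-competitive for $\Phi_p$ on regular instances with at most $3n-1$ cancellations, then $c\ge\|w\|_p/\|\Delta\|_p$.

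PROOF: Put $\lambda=n+1$, and let $q\ge n+\Lambda$ be a multiple of $\lambda$. We let a scale parameter $D$ tend to infinity, with $n,w,p,q$ fixed. Choose a positive multiple $\delta$ of $\lambda$ such that $\delta=o(D)$ and $D^{1/p}=o(\delta)$, where $1/\infty=0$. Define

$$v_i=\lambda\lceil Dw_i/\lambda\rceil+2(n-i)\delta\qquad(1\le i\le n).$$

These are multiples of $\lambda$, with $v_i=Dw_i+o(D)$ and $v_i\ge v_{i+1}+2\delta$. We take $D$ large enough that $v_n>q+2\lambda$.

The slots are the integers from $2-n$ to $v_1+3n-2$. The last $3n-1$ of them, starting at $v_1$, are called *far*. Each row of Table 2 describes one airline for each value of $i$. The far slots are distributed arbitrarily among the flights so marked. Every slot not mentioned belongs to a separate one-flight airline. Unnamed flights have $e_f=l_f$.

| Range | Flights, written as (current slot, earliest time) |
|---|---|
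| $1\le i\le n$ | a canceled flight in slot $i$; $A_i$ (far, $n+1$) |
| $2\le i\le n$ | a canceled flight in slot $2-i$; $Y_i$ ($v_i$, $3-i$); $Z_i$ (far, $i$) |
| $2\le i\le n$ | $B_i$ ($v_i+\delta$, $i$) |
| $1\le i\le n$ | a flight in each slot $s\equiv i\pmod\lambda$ with $q<s<v_i$; $R_i$ (far, $v_i$) |

**Table 2.** The airlines in the construction. Those in the last row are the *relay* airlines.

In *Scenario 1*, only the $2n-1$ indicated flights are canceled. In *Scenario 2*, relay airline $i$ also cancels its first flight, in slot $q+i$, for every $i$. Both instances are regular. Since $q+i>n+\Lambda$, the procedure cannot distinguish them until it has passed slot $n$.

In both scenarios, the goals of $A_i$, $Y_i$, and $Z_i$ are $i$, $2-i$, and $v_i$. In Scenario 2, the goal of each active relay flight is the preceding slot of its airline. In all other cases $g_f=l_f$. Every slot before $v_1$ is therefore the goal of exactly one flight. We use this through the following observation.

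(∗) *Let $1\le j\le n\le u<v_1$. If the only flights with goal at most $u$ that a schedule $z$ lands by time $j$ are flights $Y_i$, then $N_z(u,u)\ge j$.*

Indeed, there are $n-1+j$ slots up to time $j$ and only $n-1$ flights $Y_i$. At least $j$ of the slots up to $u$ thus hold no flight with goal at most $u$. There are exactly as many such flights as slots up to $u$, which proves (∗). Note also that the only active flights able to land by time $j$ are the $Y_i$, together with $Z_i$ and $B_i$ for $i\le j$.

Let $z$ be the output of the procedure. Let $G$ be the event that it gives slot $i$ to $Z_i$ for all $2\le i\le n$. This event has the same probability in both scenarios. We establish four estimates.

- *In Scenario 1, $\mathrm{OPT}_p\le D\|\Delta\|_p+o(D)$.*

  Move each $Y_i$ to slot $3-i$, with shortfall 1, and each $B_i$ to slot $i$. This vacates $v_i$ and $v_i+\delta$ for $2\le i\le n$. Write $X_m=Z_m$ for $2\le m\le n$ and $X_m=A_{m-n}$ for $n<m\le2n$. Give $v_i$ to $X_{2i-1}$ and $v_i+\delta$ to $X_{2i}$. Leave $X_2$ and all remaining flights in place. Flight $X_m$ has goal $Dw_m+o(D)$ and lands at $Dw_{\lceil m/2\rceil}+o(D)$. Only the $X_m$ and the $Y_i$ can have a shortfall.

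- *In Scenario 1, if $G$ occurs, then $\Phi_p(z)\ge D\|w\|_p-o(D)$.*

  Fix $j$ and let $u=v_j-1$. The flights $Z_i,B_i$ with $i\le j$ have goals after $u$, so (∗) applies. Hence at least $j$ flights satisfy $g_f\le u<z_f$. Each has $g_f<l_f$, and none is a $Z_i$ because $G$ occurs. Each is therefore an $A_i$ or a $Y_i$, with goal at most $n$. The $j$th largest shortfall is thus at least $v_j-n$, for every $1\le j\le n$.

- *In Scenario 2, $\mathrm{OPT}_p=O(D^{1/p})$.*

  Move each $Y_i$ to $3-i$, each $Z_i$ to $i$, and each $A_i$ to $q+i$. For $i\ge2$, move $R_i$ to $v_i$. Leave all remaining flights in place. There are $O(D)$ flights, and every shortfall is at most $q+\lambda+3n$.

- *In Scenario 2, if $G$ fails, then $\Phi_p(z)\ge\delta$.*

  Choose $j\ge2$ such that $Z_j$ does not receive slot $j$, and let $u=v_j+\delta-1$. Among the flights $Z_i,B_i$ with $i\le j$, only $Z_j$ has goal at most $u$, and it lands after time $j$. By (∗), at least $j$ flights satisfy $g_f\le u<z_f$. Any of these with goal in $(v_j,u]$ belongs to a relay airline $i<j$, since the other slots in that interval belong to flights with $g_f=l_f$. Within a relay airline the intervals $[g_f,l_f)$ are disjoint, so at most one contains $u$. This accounts for at most $j-1$ flights. Some flight with goal at most $v_j$ therefore lands at or after $v_j+\delta$.

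By the last two estimates, $(1-\Pr G)\,\delta\le c\cdot O(D^{1/p})$, so $\Pr G\to1$. By the first two,

$$\Pr G\cdot\big(D\|w\|_p-o(D)\big)\le c\,\big(D\|\Delta\|_p+o(D)\big).$$

Dividing by $D$ and passing to the limit proves the lemma. □

It remains to choose the weights $w_m$.

THEOREM 4.2: Fix $\Lambda\ge0$, and consider any real-time procedure with notice $\Lambda$, possibly randomized.

(a) If it is $c$-competitive for $\Phi_p$ on regular instances, where $1<p<\infty$, then $c\ge c_p$.

(b) If it is $c$-competitive for $\Phi_\infty$ on regular instances with at most $k$ cancellations, where $k\ge8$, then $c\ge\lfloor\log_2k\rfloor-1$.

PROOF: For (a), take $w_m=m^{-1/p}$ for $m\le n$, as in the usual proof that the constant in Hardy's inequality is sharp [8]. Then $\|w\|_p^p$ is the harmonic number $H_n$. For $2\le m\le n$ we have $0\le\Delta_m\le(2^{1/p}-1)m^{-1/p}$. For $n<m\le2n$ we have $\Delta_m^p\le2/n$. Lemma 4.1 gives

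$$c^p\ge\frac{H_n}{(2^{1/p}-1)^pH_n+2},$$

and we let $n\to\infty$.

For (b), take $n=2^{\lfloor\log_2k\rfloor-2}$, so that $n\ge2$ and $3n-1\le k$. Put $w_m=1+\lfloor\log_2(n/m)\rfloor$ for $m\le n$. Then $0\le\Delta_m\le1$ for all $m$, and $w_1=\lfloor\log_2k\rfloor-1$. □

Since no ratio can be below $c_1=1$, Theorems 3.3 and 4.2(a) show that the adjusted Greedy procedure has the best possible competitive ratio for every finite $p$.

### 4.2. Cancellations Known in Advance

The two scenarios above have the same earliest arrival times and differ only in their cancellations. We now reverse the information available. Suppose that $C$, the current slots, and their owners are known from the start, so that all goals are known. At slot $t$, the procedure learns only which flights have $e_f\le t$. We retain the assumptions that $e_f\le l_f$ and that each airline's flights become available in order.

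Let the slots be $t_1<\dots<t_n$, and put $t_0=-\infty$. For $D\ge0$, give flight $f$ the deadline

$$d_f(D)=\min\{l_f,\ g_f+D\}.$$

Say that a set $X$ of active flights *fits after $t_j$ at level $D$* if its members can receive distinct slots after $t_j$ that meet these deadlines, ignoring earliest times. Equivalently,

$$|\{f\in X:d_f(D)\le u\}|\le|S\cap(t_j,u]|\qquad\text{for all real }u. \tag{8}$$

There are finitely many assignments, so the levels at which $X$ fits form a closed half-line, if there are any.

Let $U_j=\{f:e_f>t_j\}$, a set that is known at time $t_j$. The procedure in Fig. 2 applies the classical earliest-deadline rule [7, 9], with a level that rises only when the flights still unavailable force it to.

---

**Initialization.** Let $D_0\ge0$ be the least level at which $U_0$ fits after $t_0$.

For $j=1,\dots,n$:

**Step 1.** Let $D_j\ge D_{j-1}$ be the least level at which $U_j$ fits after $t_j$.

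**Step 2.** Give slot $t_j$ to a waiting flight with the smallest $d_f(D_j)$, if any flight is waiting.

---

**Figure 2.** Slot exchange with known cancellations.

THEOREM 4.3: If all cancellations are known at the outset, the procedure in Fig. 2 produces a schedule whose maximum shortfall is $\mathrm{OPT}_\infty$.

PROOF: An optimal schedule places $U_j$ after $t_j$ and meets the deadlines $d_f(\mathrm{OPT}_\infty)$. By induction, each $D_j$ therefore exists and is at most $\mathrm{OPT}_\infty$.

Let $X_j$ be the set of flights still unassigned after slot $t_j$. We show that $X_j$ fits after $t_j$ at level $D_j$. This holds for $X_0=U_0$. If it holds for $j-1$, then $X_{j-1}$ also fits after $t_{j-1}$ at level $D_j$. In particular, every member of $X_{j-1}$ has $d_f(D_j)\ge t_j$, so (8) holds for $X_j$ when $u<t_j$.

Let $u\ge t_j$. If Step 2 assigns a flight with deadline at most $u$, both sides of (8) decrease by one in passing from $j-1$ to $j$. Otherwise no waiting flight has deadline at most $u$. Every member of $X_j$ counted in (8) then lies in $U_j$, and the inequality follows from Step 1. This completes the induction.

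Since $X_n$ fits after the last slot, it is empty. A flight assigned to $t_j$ satisfies

$$e_f\le t_j\le d_f(D_j)\le\min\{l_f,\ g_f+\mathrm{OPT}_\infty\},$$

which proves the theorem. □

### 4.3. Implications

*The Value of Early Reports*

For the maximum shortfall, the two kinds of information that airlines supply have very different worst-case values. With cancellations known, advance knowledge of earliest times is unnecessary. With earliest times known, late cancellations still cost a factor of about $\log_2k$. This complements the incentive analysis in [11]: postponed cancellations can reduce the attainable fairness even when each is reported well before its own slot.

*Notice Periods*

No fixed notice period improves the ratio for finite $p$. However, the programs in Lemma 4.1 are long compared with the notice period, and their earliest times are far from the order of the current slots. The lower bounds describe what can be guaranteed and do not predict typical performance. Proposition 3.5 gives one condition under which the loss is uniformly small.

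*Remaining Questions*

We have not closed the additive gap of 2 for the maximum shortfall. Nor have we determined the best ratio for $1<p<\infty$ when cancellations are known but earliest times are not. It would also be useful to allow delays that push a flight beyond its current slot, since the protected allocation must then itself change over time.

## REFERENCES

[1] B. Awerbuch, Y. Azar, E.F. Grove, M.-Y. Kao, P. Krishnan, and J.S. Vitter, "Load balancing in the $L_p$ norm," in Proceedings of the 36th IEEE Symposium on Foundations of Computer Science, 1995, pp. 383–391.

[2] Y. Azar, J. Naor, and R. Rom, The competitiveness of on-line assignments, J Algorithms 18 (1995), 221–237.

[3] J. Baek and H. Balakrishnan, A game-theoretic analysis of reallocation mechanisms for airport landing slots, IEEE Trans Intell Transport Syst 21 (2020).

[4] H. Balakrishnan, "Techniques for reallocating airport resources during adverse weather," in Proceedings of the 46th IEEE Conference on Decision and Control, 2007.

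[5] R. Mehta and V.V. Vazirani, An incentive compatible, efficient market for air traffic flow management, arXiv:1305.3241, 2013.

[6] I. Caragiannis, "Better bounds for online load balancing on unrelated machines," in Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms, 2008, pp. 972–981.

[7] F. Glover, Maximum matching in a convex bipartite graph, Naval Res Logist Q 14 (1967), 313–316.

[8] G.H. Hardy, J.E. Littlewood, and G. Pólya, Inequalities, 2nd ed., Cambridge University Press, 1952.

[9] W.A. Horn, Some simple scheduling algorithms, Naval Res Logist Q 21 (1974), 177–185.

[10] J. Kim, P.-Y. Su, M.G. Mendoza, V.M. Tuck, C. Maheshwari, and S.S. Sastry, Dynamic auction mechanisms in a closed-credit economy: Sequential slot reallocation in air traffic management, arXiv:2610.22683, 2026.

[11] J. Schummer and A. Abizada, Incentives in landing slot problems, J Econ Theory 170 (2017), 29–55.

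[12] J. Schummer and R.V. Vohra, Assignment of arrival slots, Am Econ J Microecon 5(2) (2013), 164–185.

[13] T. Vossen and M. Ball, Optimization and mediated bartering models for ground delay programs, Naval Res Logist 53 (2006), 75–90.

[14] T. Vossen and M.O. Ball, Slot trading opportunities in collaborative ground delay programs, Transport Sci 40 (2006), 29–43.

[15] T. Vossen, M.O. Ball, R. Hoffman, and M. Wambsganss, A general approach to equity in traffic flow management and its application to mitigating exemption bias in ground delay programs, Air Traffic Contr Q 11 (2003), 277–292.
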